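# Global Decay in Network Epidemic MPC via a Trace Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract—** Talaei, Olshevsky, White, and Paschalidis proposed a Model Predictive Control (MPC) scheme for a networked SIQR epidemic with a hard spectral constraint. For a strongly connected network with positive susceptible fractions, piecewise-constant inputs, and exact predictions, they showed that initial feasibility yields a control under which infections decay at the design rate for all time. We give a shorter proof, with the same hypotheses, control, and rate. One trace inequality replaces their sequence of Perron eigenvectors and Lyapunov functions, and no Perron–Frobenius theory is needed. The argument also gives recursive feasibility, and it extends to inexact forecasts when valid upper envelopes are available. Our prefactor contains a factor exponential in the prediction horizon. We conclude with a one-region example showing that such a factor is unavoidable in the worst case.

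## I. INTRODUCTION

Isolation is costly, so a planner who imposes it wants assurance that infections will fall at a specified rate. In network models this is commonly expressed as a bound on the spectral abscissa of the matrix driving the infected compartments. For a fixed policy, a left Perron eigenvector turns that bound into a decay estimate. Spectral conditions of this kind have been used to design lockdowns [2] and quarantine rates [3].

Talaei et al. [1] let the policy vary in time by imposing the spectral bound at each stage of an MPC problem. Their main stability result [1, Thm. 3] states that feasibility at the initial time yields a control with global exponential decay. Following the terminal-set method [4], this control executes the initial plan and then applies maximal isolation.

The proof in [1], the only one we know of, follows the changing matrix through the horizon. It assigns a Perron eigenvector and a Lyapunov function to each sampling interval, converts between norms at each switch, and iterates [1, Prop. 1]. A further eigenvector handles the infinite tail. We use two observations instead. First, *the decay estimate does not need the stage-wise constraints*, because a horizon of fixed length affects only the prefactor. Second, *the tail is controlled by a trace*, which is bounded directly by the eigenvalues.

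**Contributions.** **(i)** We prove [1, Thm. 3] under its original hypotheses, and verify that the control meets the spectral constraint at all times. The proof uses only elementary properties of the matrix exponential and has no induction over sampling intervals. **(ii)** The same argument gives nominal recursive feasibility. Under valid forecast envelopes, it gives entry into the terminal set within one horizon, a point left open in [1, Rem. 4], and global decay if maximal isolation follows. **(iii)** We exhibit feasible instances on which every admissible control needs a prefactor exponential in the horizon.

The control policy, and its domination by a fixed terminal matrix, are taken from [1]. Our Lemma 1 is an elementary route to classical facts. Estimating a nonnegative semigroup through its diagonal is an old idea, found in Kingman's work on Markov chains [5]; see [6] for related bounds on matrix products.

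**Organization.** Sec. II recalls the model and the MPC problem and proves the trace bound. Sec. III proves the theorem and its corollaries. Sec. IV gives the example, on which no other result depends. Sec. V discusses limitations.

## II. PROBLEM FORMULATION AND TRACE BOUND

### A. Networked SIQR Dynamics

Let $s,x^{\mathrm a},x^{\mathrm s},k\in[0,1]^n$ collect the susceptible, asymptomatic, symptomatic, and isolated fractions in $n$ regions. Write $x$ for the full state and $y=(x^{\mathrm a},x^{\mathrm s})$ for its infected part. The model of [1], [3] is

$$
\dot s=-\operatorname{diag}(s)A\,(\beta^{\mathrm a}x^{\mathrm a}+\beta^{\mathrm s}x^{\mathrm s}),
\qquad
\dot y=M(s,q\mid\beta)\,y,
\tag{1}
$$

where

$$
M(s,q\mid\beta)=
\begin{pmatrix}
\beta^{\mathrm a}\operatorname{diag}(s)A-(\epsilon+r^{\mathrm a})I & \beta^{\mathrm s}\operatorname{diag}(s)A\\
\epsilon I & -r^{\mathrm s}I
\end{pmatrix}
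-\operatorname{diag}(q).
\tag{2}
$$

The remaining equation, $\dot k_i=q_i^{\mathrm a}x_i^{\mathrm a}+q_i^{\mathrm s}x_i^{\mathrm s}-r^{\mathrm q}k_i$, does not feed back into (1).

**Notation & Parameters.** Inequalities between vectors or matrices are entrywise, and $\|\cdot\|_1$ is the $\ell_1$ norm or its induced matrix norm. The flow matrix $A$ is nonnegative, and $\epsilon,r^{\mathrm a},r^{\mathrm s},r^{\mathrm q}>0$. The transmission rates $\beta=(\beta^{\mathrm a},\beta^{\mathrm s})$ satisfy $0<\beta(t)\le\beta_{\max}$. A control $q=(q^{\mathrm a},q^{\mathrm s})$ is *admissible* if it takes values in $[0,B]^{2n}$, and $q_{\mathrm{safe}}:=(B,\dots,B)$. The largest real part of an eigenvalue of $X$ is $\lambda_{\max}(X)$. We put $t_j:=t_0+j\Delta t$ and $M(t):=M(s(t),q(t)\mid\beta(t))$.

**Assumption 1.** Both $q$ and $\beta$ are constant on each interval $[t_j,t_{j+1})$.

**Assumption 2.** The graph of $A$ is strongly connected (for $n=1$ this means $A>0$), and $s(t)>0$.

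**Structural Properties.** Along (1), $s$ is nonincreasing. The matrix (2) is Metzler, meaning that its off-diagonal entries are nonnegative, and it is nondecreasing in $s$ and $\beta$.

Under Ass. 2 it is also irreducible whenever $s>0$ and $\beta>0$. Indeed, the upper-left block connects all asymptomatic indices to each other. Each symptomatic index has an arc to that group through $\epsilon I$, and an arc from it because no column of $A$ vanishes.

### B. Finite-Horizon MPC Problem

Fix a rate $\alpha>0$ and a horizon $H$. At time $t_m$, the controller uses forecasts $\hat\beta_j$ and a plan $q_0,\dots,q_{H-1}\in[0,B]^{2n}$ to predict states $\hat x_0=x(t_m),\hat x_1,\dots,\hat x_H$, with susceptible parts $\hat s_j$. The plan is *feasible* if

$$
\lambda_{\max}\big(M(\hat s_j,q_j\mid\hat\beta_j)\big)\le-\alpha,\qquad j=0,\dots,H-1,
\tag{3}
$$

$$
\lambda_{\max}\big(M(\hat s_H,q_{\mathrm{safe}}\mid\beta_{\max})\big)\le-\alpha .
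\tag{4}
$$

The terminal set $\mathcal X_f$ consists of the states whose susceptible part satisfies (4). The MPC minimizes a cost over feasible plans. That cost plays no role below.

**Assumption 3 (Exact prediction).** We have $\hat\beta_j=\beta(t_{m+j})$, and executing the plan gives $x(t_{m+j})=\hat x_j$.

Our assumptions are Ass. 1, 2, and 4 of [1]. Its Ass. 3, on the numerical integrator, is not needed separately.

### C. Trace Bound

**Lemma 1.** *Let $X$ be an irreducible $d\times d$ Metzler matrix with $\lambda_{\max}(X)\le-\alpha<0$. Then the smallest entry $\eta$ of $e^X$ is positive, and*

$$
e^{tX}\ge0,\qquad \|e^{tX}\|_1\le \frac d\eta\,e^{-\alpha t},\qquad t\ge0.
\tag{5}
$$

*Moreover, $\lambda_{\max}(Y)\le-\alpha$ for every Metzler matrix $Y\le X$.*

*Proof.* Choose $c$ with $0\le Y+cI\le X+cI$. The series $e^{tX}=e^{-ct}\sum_{l\ge0}t^l(X+cI)^l/l!$ shows that $0\le e^{tY}\le e^{tX}$. It also shows that $\eta>0$, since any two indices are joined by a path. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $X$, then

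$$
\eta\,\|e^{tX}\|_1\;\le\;\sum_{i,j}(e^{tX})_{ij}(e^{X})_{ji}
\;=\;\operatorname{tr}e^{(t+1)X}
\;=\;\sum_{i}e^{(t+1)\lambda_i}\;\le\; d\,e^{-\alpha t},
$$

which proves (5). Every eigenvalue $\mu$ of $Y$ therefore satisfies $|e^{t\mu}|\le\|e^{tY}\|_1\le(d/\eta)e^{-\alpha t}$ for all $t\geq 0$, so $\operatorname{Re}\mu\le-\alpha$. ∎

## III. THEORETICAL GUARANTEES

We prove global decay first, since the other guarantees follow from its proof.

### A. Global Exponential Decay

**Theorem 1 ([1, Thm. 3]).** *Let Ass. 1–3 hold, and let a feasible plan exist at $t_0$. Execute it on $[t_0,t_H)$ and apply $q_{\mathrm{safe}}$ afterwards. Under this admissible control, for all $t\ge t_0$,*

$$
\lambda_{\max}(M(t))\le-\alpha
\tag{6}
$$

*and*

$$
\|y(t)\|_1\le C\,e^{-\alpha(t-t_0)}\|y(t_0)\|_1 .
\tag{7}
$$

*One may take $C=(2n/\eta)\,e^{(\alpha+b)H\Delta t}$, where $b:=\|\beta_{\max}\|_\infty\|A\|_1$, $M^*:=M(\hat s_H,q_{\mathrm{safe}}\mid\beta_{\max})$, and $\eta$ is the smallest entry of $e^{M^*}$.*

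*Proof.* Since predictions are exact and $s$ is nonincreasing, $M(t)$ is at most the $j$-th matrix in (3) on $[t_j,t_{j+1})$ for $j<H$, and at most $M^*$ for $t\ge t_H$. Lemma 1 gives (6).

Fix $t\ge t_0$ and let $\tau:=\min\{t,t_H\}$. The column sums of (2) are at most $b$ and $y\ge0$, so $\|y\|_1$ has derivative at most $b\|y\|_1$. Hence $\|y(\tau)\|_1\le e^{b(\tau-t_0)}\|y(t_0)\|_1$.

For $\tau<\theta<t$ we have $M(\theta)\le M^*$, so variation of constants gives

$$
y(t)=e^{(t-\tau)M^*}y(\tau)-\int_\tau^t e^{(t-\theta)M^*}\big(M^*-M(\theta)\big)y(\theta)\,d\theta\;\le\; e^{(t-\tau)M^*}y(\tau).
\tag{8}
$$

By (4) and Lemma 1,

$$
\|y(t)\|_1\le\frac{2n}{\eta}\,e^{-\alpha(t-\tau)}\,e^{b(\tau-t_0)}\,\|y(t_0)\|_1 .
$$

Since $\tau-t_0\le H\Delta t$, this implies (7). ∎

**Remark 1 (Scope).** Lemma 1 and the lines above are the entire proof. The stage-wise constraints (3) were used only for (6). The statement in [1] asserts (7) for some admissible control and some time-independent $C$, so Theorem 1 contains it. Our value of $C$ differs from the one produced by the proof in [1], and we do not claim that it is smaller.

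### B. Recursive Feasibility

**Corollary 1 ([1, Thm. 1]).** *Under Ass. 1–3, feasibility at $t_m$ implies feasibility at $t_{m+1}$.*

*Proof.* We may take $m=0$. Restrict the control of Theorem 1 to $[t_1,t_{H+1})$. This plan satisfies (3) by (6). Its terminal matrix is at most $M^*$, so it satisfies (4) by Lemma 1. ∎

**Remark 2 (Closed loop on a finite interval).** The estimate [1, Thm. 2] is stated in terms of Perron vectors, and we recover it by the argument given there. Let $t_N\le T<t_{N+1}$. Along the closed loop, let $v_m>0$ be the normalized left Perron vector of $M(t_m)$, and let $\kappa$ be the ratio of the largest to the smallest entry among $v_0,\dots,v_N$.

Corollary 1 gives $\lambda_{\max}(M(t_m))\le-\alpha$. Since $M(t)\le M(t_m)$ on $[t_m,t_{m+1})$, the function $e^{\alpha t}v_m^\top y(t)$ is nonincreasing there. Each interval thus multiplies $e^{\alpha t}\|y(t)\|_1$ by at most $\kappa$, and (7) holds on $[t_0,T]$ with $C=\kappa^{N+1}$.

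### C. Robustness to Forecast Error

The robust problem of [1] at $t_0$ imposes (3)–(4) with positive envelopes $\bar s_j,\bar\beta_j$ in place of $\hat s_j,\hat\beta_j$. Instead of exact prediction, it assumes that the envelopes are *valid* along the realized trajectory:

$$
s(t_j)\le\bar s_j\quad(0\le j\le H),\qquad \beta(t_j)\le\bar\beta_j\quad(0\le j<H).
\tag{9}
$$

Only finite-interval decay is obtained in [1] for this problem, for lack of a condition ensuring entry into $\mathcal X_f$. The case $j=H$ of (9) is such a condition.

**Corollary 2 (Robust continuation).** *Let Ass. 1–2 hold, and let the robust problem be feasible at $t_0$. On $[t_0,t_H)$, apply any admissible control for which $s(t_H)\le\bar s_H$.*

*(a) The state lies in $\mathcal X_f$ for all $t\ge t_H$.*

*(b) If $q_{\mathrm{safe}}$ is applied from $t_H$ on, then (7) holds for all $t\ge t_0$, with $C$ computed from $M^*:=M(\bar s_H,q_{\mathrm{safe}}\mid\beta_{\max})$.*

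*(c) If, in addition, the control on $[t_0,t_H)$ is a feasible robust plan along which (9) holds, then (6) holds for all $t\ge t_0$.*

*Proof.* For $t\ge t_H$ we have $s(t)\le\bar s_H$, so $M(s(t),q_{\mathrm{safe}}\mid\beta_{\max})\le M^*$. Lemma 1 gives (a). The proof of (7) used Ass. 3 only to obtain $M(t)\le M^*$ for $t\ge t_H$, so it gives (b). For (c), condition (9) bounds $M(t)$ on each earlier interval by the corresponding robust stage matrix, and Lemma 1 applies again. ∎

In particular, (a) and (b) cover running the robust MPC with valid envelopes for $H$ steps and then switching to $q_{\mathrm{safe}}$.

## IV. A WORST-CASE EXAMPLE

Ignoring (3) in the proof of (7) produced the factor $e^{(\alpha+b)H\Delta t}$. We now show that neither a finer use of (3) nor a different control can remove exponential dependence on $H$. The mechanism is the known fact that switching between stable positive systems can produce growth [7].

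**Proposition 1.** *There are fixed model and design parameters with $n=1$, and constants $c>0$ and $g>1$, with the following property. For every sufficiently large even $H$, some initial state and transmission signal satisfy the hypotheses of Theorem 1, while any admissible control achieving (7) for all $t\ge t_0$ requires $C\ge c\,g^{H/2}$.*

*Proof.* *Parameters.* Take $t_0=0$, $A=\epsilon=r^{\mathrm q}=\Delta t=1$, $B=4$, and $r^{\mathrm a}=r^{\mathrm s}=\alpha$. For $p\in\{1,2\}$, let *mode $p$* be the choice $\beta=(1,p^2)$, $q=(p,p)$, and write $M_p(s)$ for its matrix (2). Then

$$
M_p(1)=N_p-\alpha I,\qquad N_p=\begin{pmatrix}-p&p^2\\1&-p\end{pmatrix}.
$$

The eigenvalues of $N_p$ are $0$ and $-2p$. By Lemma 1, both modes satisfy (3) for all $s\in(0,1]$.

We have $e^{N_p}=I+c_pN_p$ with $c_p=(1-e^{-2p})/(2p)$. For $u=(2,1)^\top$,

$$
e^{N_2}e^{N_1}u-u=c_1\,(6c_2-1,\;1-3c_2)^\top>0,
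$$

because $1/6<c_2<1/3$. By continuity, we can fix $\alpha>0$, $\sigma\in(0,1)$, and $g>1$ such that

$$
e^{M_2(\sigma)}e^{M_1(\sigma)}u\ge g\,u .
\tag{10}
$$

Set $\beta_{\max}=(4/\sigma,4/\sigma)$. The eigenvalues of $M(\sigma,q_{\mathrm{safe}}\mid\beta_{\max})$ are $-\alpha$ and $-\alpha-5$, so (4) holds whenever $\hat s_H\le\sigma$.

*Feasibility.* Start from $s(0)=s_0:=(1+\sigma)/2$, $y(0)=g^{-H/2}u$, and $k(0)=0$. For large $H$ these fractions sum to at most one. Let the transmission rates and the plan alternate between modes 1 and 2 for $H$ steps, starting with mode 1, and let $\beta=\beta_{\max}$ afterwards.

If $s(H)>\sigma$, then $M(t)\ge M_p(\sigma)$ on each interval spent in mode $p$. The comparison (8), with its inequality reversed, and (10) then give $y(H)\ge g^{H/2}y(0)=u$. This is impossible for population fractions. Hence $s(H)\le\sigma$, and the plan is feasible.

*Lower bound.* Consider any admissible control achieving (7), and let $s_\infty:=\lim_{t\to\infty}s(t)$. Summing the two equations for $y$ gives

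$$
\frac{d}{dt}\|y\|_1\ge\Big(\frac{4s_\infty}{\sigma}-4-\alpha\Big)\|y\|_1,\qquad t\ge H.
$$

Since $y(H)\ne0$, (7) forces $s_\infty\le\sigma$. Integrating $-\dot s/s$ and using (7) again,

$$
\ln\frac{s_0}{\sigma}\le\frac4\sigma\int_0^\infty\|y(t)\|_1\,dt\le\frac{12\,C}{\sigma\alpha}\,g^{-H/2}.
$$

The claim follows with $c=(\sigma\alpha/12)\ln(s_0/\sigma)$. ∎

## V. CONCLUSIONS

The global decay theorem of [1] follows from a column-sum bound on the prediction horizon and a trace inequality beyond it. The decay estimate uses only the terminal constraint, so it also holds under valid forecast envelopes. The exponential dependence of the prefactor on the horizon is a feature of the problem in the worst case.

**Limitations & future work.** As in [1], the global bounds concern a control that eventually applies maximal isolation. We do not prove a time-uniform bound for the receding-horizon law run indefinitely. Our prefactor may also be conservative on particular networks, and Proposition 1 does not determine the best exponent.
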